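\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hm}{\widehat{\mu}}
\newcommand{\Pb}{\overline{\Phi}}

\title{On the price of interim analyses when the stopping rule is known:\\ a square root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stopping rule of a group sequential trial is fixed in the protocol, so the final estimator may exploit it. We determine how much accuracy is still lost, in the worst case, when a normal mean is estimated after a trial with $J$ analyses. If the trial stops on leaving an interval, an explicit shift of the naive confidence interval has at most $\sqrt J$ times the nominal error probability, for every schedule, boundary and confidence level. The factor $\sqrt J$ cannot be lowered by any estimator. For the generic stopping rules of Berckmoes, Ivanova and Molenberghs, the optimal factor is the full Bonferroni factor $J$. The optimal factor for one-sided rules is found as well. For the mean squared error, normalized by the realized sample size, the worst-case minimax risk is asymptotically $\frac12\log J$ for boundary rules, which is a quarter of the worst-case risk of the sample mean, and $2\log J$ for generic rules. With equally spaced analyses, these values become $\frac12\log\log J$ and $2\log\log J$.
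\end{abstract}

\section{Introduction}\label{sec:intro}

We work in the model of Berckmoes, Ivanova and Molenberghs \cite{BIM18}. The outcomes $X_1,X_2,\ldots$ are independent and normal, with unknown mean $\mu$ and known variance, which we scale to $1$. Write $K_m=X_1+\cdots+X_m$ and $\hm_m=K_m/m$. A \emph{design} $D$ with $L\ge1$ interim analyses, and thus $J=L+1$ analyses in all, consists of
\begin{itemize}
\item[(a)] a \emph{schedule} of integers $0<m_1<\cdots<m_L<m_J=n$,
\item[(b)] Borel maps $\psi_1,\ldots,\psi_L$ of $\R$ into $[0,1]$.
\end{itemize}
A trial that reaches $m_i$ is stopped there with probability $\psi_i(K_{m_i})$. Formally, let $U_1,\ldots,U_L$ be independent uniform variables on $(0,1)$, independent of the outcomes. Let $I$ be the first $i\le L$ with $U_i<\psi_i(K_{m_i})$, and $I=J$ if there is none. The length of the trial is $N=m_I$.

We call $D$ a \emph{boundary design} if, for each $i\le L$, the real line is the disjoint union of a lower half-line $A_i^-$ on which $\psi_i$ is nonincreasing and an upper half-line $A_i^+$ on which $\psi_i$ is nondecreasing. Either may be empty. Every trial that continues as long as $K_{m_i}$ stays in a prescribed interval is of this kind, for instance those of Pocock \cite{P77} and of O'Brien and Fleming. We call $D$ \emph{one-sided} if all $\psi_i$ are nondecreasing, and then take $A_i^+=\R$. Up to a change of sign, this covers the probit rules of \cite{BIM18}.

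In \cite{BIM18}, the bias and the mean squared error (MSE) of the sample mean $\hm_N$ are bounded uniformly in the maps $\psi_i$. But the statistician knows these maps, and may correct for them. We therefore ask: \emph{which part of the cost of the interim analyses can no correction remove, and are the generic rules more costly than the classical ones?}

An estimator $T$ is any measurable function of $(N,X_1,\ldots,X_N)$, and it may depend on $D$. We measure its error in units of the naive standard error $1/\sqrt N$, and put
\[
e(D,T,c)=\sup_\mu\PP_\mu\big[\sqrt N\,|T-\mu|\ge c\big],\qquad r(D,T)=\sup_\mu\E_\mu\big[N(T-\mu)^2\big].
\]
Let $e(D,c)$ and $r(D)$ be the infima over $T$. Thus $e(D,c)$ is the best error probability of a confidence interval of length $2c/\sqrt N$. Let $c(D,\alpha)=\inf\{c:e(D,c)\le\alpha\}$. We write $\phi$ for the standard normal density, $\Pb$ for its upper tail, and $z_p=\Pb^{-1}(p)$. With a fixed sample size, the naive interval has error probability $2\Pb(c)$. For an arbitrary design, Bonferroni's inequality gives
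\begin{equation}\label{eq:bonf}
e(D,c)\le e(D,\hm_N,c)\le J\cdot2\Pb(c).
\end{equation}

Define $w_0=1$ and $w_{k+1}=w_k+1/w_k$, so that $w_2=5/2$, $w_3=29/10$, and $w_J\sim\sqrt{2J}$. Our main results are as follows.

\begin{thm}\label{thm:main1}
Fix $J\ge2$. For every boundary design with $J$ analyses and every $c>0$,
\begin{equation}\label{eq:sqrt}
e(D,c)\le\sqrt J\cdot2\Pb(c).
\end{equation}
Moreover, with the supremum running over designs with $J$ analyses,
\begin{equation}\label{eq:three}
\lim_{c\to\infty}\ \sup_D\frac{e(D,c)}{2\Pb(c)}=
\begin{cases}
w_J/2&\text{for one-sided designs,}\\
\sqrt J&\text{for boundary designs,}\\
J&\text{for all designs.}
\end{cases}
\end{equation}
In each case, the limit is an upper bound for the ratio at every $c>0$.
\end{thm}

\begin{thm}\label{thm:main2}
As $J\to\infty$, with the suprema running over designs with $J$ analyses,
\[
\sup_{D\ \mathrm{boundary}}r(D)\sim\tfrac12\log J,\qquad
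\sup_{D\ \mathrm{boundary}}r(D,\hm_N)\sim2\log J,\qquad
\sup_{D}r(D)\sim2\log J.
\]
For fixed $\alpha\in(0,1/2)$, the first and the last relation also hold with $c(D,\alpha)^2$ in place of $r(D)$. If only equally spaced schedules $m_i=im$ are allowed, all these statements hold with $\log\log J$ in place of $\log J$.
\end{thm}

Exact confidence intervals after a group sequential trial are usually obtained by ordering the sample space \cite{S78,TRM84,RT88,EF90}, while repeated confidence intervals \cite{JT89} are valid whatever the stopping rule; see \cite{R24} for a review. Naive intervals are studied in \cite{BIM18,BIM20}. We are not aware of an earlier determination of the shortest length that can be guaranteed over a class of known stopping rules.

The normalized risk $r$ is studied by Shin, Ramdas and Rinaldo \cite{SRR19}. They show that the sample mean is minimax under nonadaptive stopping, and that it pays an iterated logarithm under adaptive stopping. The closest lower bound for arbitrary estimators is that of Kirichenko and Gr\"unwald \cite{KG20}, who obtain the order $\log\log n$ when the stopping time is chosen \emph{after} the estimator. Duchi and Haque \cite{DH24} prove related bounds for estimators that must be accurate at all times. In our problem the design is chosen first. The lower bounds therefore hold even for estimators tailored to the stopping rule, and we obtain the exact constants, which turn out to depend on the shape of the rule.

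Some ingredients have precedents. That boundary stopping biases the sample mean in a predictable direction goes back at least to \cite{SW68}. Asymmetric intervals in which only one endpoint is corrected for multiplicity are known for the largest or the selected mean of several populations \cite{T73,FCW18,BHS19}. Our lower bounds are assembled from two-point comparisons, in the manner of Le Cam and Assouad. The extremal configuration for \eqref{eq:sqrt} is a comb lattice, whose spectrum is known from the study of Bose--Einstein condensation \cite{B00,ABO04}. We derive what we need about it.

The plan is the following. Section \ref{sec:shift} constructs the intervals behind \eqref{eq:sqrt}. Section \ref{sec:graph} bounds the error of every estimator from below by a Rayleigh quotient of a graph attached to the design, and section \ref{sec:opt} uses this to complete the proof of Theorem \ref{thm:main1}. Upper and lower bounds for the MSE are given in sections \ref{sec:mse} and \ref{sec:mselow}, and together they prove Theorem \ref{thm:main2}. Section \ref{sec:con} concludes.

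\section{The shifted confidence interval}\label{sec:shift}

Put $Z_i=\sqrt{m_i}(\hm_{m_i}-\mu)$, which is standard normal under $\PP_\mu$. For a boundary design, define the \emph{side of exit} by $\varepsilon=\pm1$ if $N<n$ and $K_N\in A_I^\pm$, and by $\varepsilon=1$ if $N=n$. It is a function of the observed data.

The sample mean can err in the direction of the exit at any analysis. The next lemma shows that errors in the opposite direction have to be paid for only once.

\begin{lem}\label{lem:once}
Consider a boundary design, with $\nu=2$, or a one-sided design, with $\nu=1$. Let $a_i\in\R$ and $b_i\in\R\cup\{\infty\}$, $1\le i\le J$, with $a_J=b_J$. Then, for every $\mu$,
\[
\PP_\mu\big[\varepsilon Z_I\notin(-a_I,b_I)\big]\le\max_{1\le j\le J}\Big\{\nu\sum_{i<j}\Pb(b_i)+\Pb(b_j)+\Pb(a_j)\Big\}.
\]
\end{lem}

\begin{proof}
Call the event on the left a miss. Fix $\mu$ and condition on $U_1,\ldots,U_L$, which leaves the law of the $Z_i$ unchanged. For $i\le L$, let $S_i^\pm$ be the set of $z$ for which $x=\mu m_i+\sqrt{m_i}\,z$ lies in $A_i^\pm$ and satisfies $\psi_i(x)>U_i$. A trial that reaches $m_i$ stops there with $\varepsilon=\pm1$ exactly when $Z_i\in S_i^\pm$. By the monotonicity of $\psi_i$ on $A_i^\pm$, the set $S_i^+$ is closed upwards and $S_i^-$ is closed downwards.

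Let $j$ be the first $i\le L$ for which $-a_i\in S_i^+$ or $a_i\in S_i^-$, and let $j=J$ if there is none. This index does not depend on the outcomes.

Suppose that $I=i<j$. Then $\varepsilon Z_i>-a_i$, since otherwise $-a_i\in S_i^+$ (if $\varepsilon=1$) or $a_i\in S_i^-$ (if $\varepsilon=-1$). So a miss requires $Z_i\ge b_i$ or $-Z_i\ge b_i$, and for a one-sided design it requires the former. Hence the misses with $I<j$ have probability at most $\nu\sum_{i<j}\Pb(b_i)$.

Now suppose that $I\ge j$. If $j=J$, a miss means that $Z_J\notin(-a_J,b_J)$. If $j\le L$ and $-a_j\in S_j^+$, then $Z_j\in(-a_j,b_j)$ implies $Z_j\in S_j^+$, so that $I=j$, $\varepsilon=1$, and there is no miss. If $j\le L$ and $a_j\in S_j^-$, then in the same way $-Z_j\in(-a_j,b_j)$ excludes a miss. In each case, the misses with $I\ge j$ have probability at most $\Pb(b_j)+\Pb(a_j)$. Integrating over the $U_i$ completes the proof.
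\end{proof}

We choose the tail probabilities so that all terms in the maximum are equal. Put
\begin{equation}\label{eq:x}
\begin{array}{lll}
x_i=\sqrt{J-i+1}-\sqrt{J-i},\quad&\lambda=2\sqrt J,\quad&\text{if }\nu=2,\\[3pt]
x_i=1/w_{J-i},&\lambda=w_J,&\text{if }\nu=1.
\end{array}
\end{equation}
In both cases $x_J=1$, $0<x_i<1$ for $i<J$, and
\begin{equation}\label{eq:id}
\nu\sum_{i<j}x_i+x_j+\frac1{x_j}=\lambda,\qquad1\le j\le J.
\end{equation}
Indeed, for $\nu=2$ we have $\sum_{i<j}x_i=\sqrt J-\sqrt{J-j+1}$ and $x_j+1/x_j=2\sqrt{J-j+1}$. For $\nu=1$ we have $x_i=w_{J-i+1}-w_{J-i}$, whence $\sum_{i\le j}x_i=w_J-1/x_j$.

\begin{thm}\label{thm:CI}
Consider a boundary design ($\nu=2$) or a one-sided design ($\nu=1$), and let $0<\alpha<1$. Put $a_i=z_{\alpha/(\lambda x_i)}$ and $b_i=z_{\alpha x_i/\lambda}$. Then the interval
\begin{equation}\label{eq:CI}
\big\{\theta:\ -a_I<\varepsilon\sqrt N(\hm_N-\theta)<b_I\big\}
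\end{equation}
contains $\mu$ with probability at least $1-\alpha$, for every $\mu$, and its length never exceeds $2z_{\alpha/\lambda}/\sqrt N$. In particular, $e(D,c)\le\lambda\Pb(c)$ for all $c>0$.
\end{thm}

\begin{proof}
By \eqref{eq:id}, $\alpha/(\lambda x_i)+\alpha x_i/\lambda\le\alpha<1$, so the quantiles exist and $-a_i<b_i$. The coverage follows from Lemma \ref{lem:once} and \eqref{eq:id}. Since $\Pb$ is log-concave,
\[
\Pb\Big(\frac{a_i+b_i}2\Big)\ge\sqrt{\Pb(a_i)\Pb(b_i)}=\frac\alpha\lambda,
\]
which gives the bound on the length. The last assertion is trivial if $\lambda\Pb(c)\ge1$. Otherwise, take $\alpha=\lambda\Pb(c)$ and let $T$ be the midpoint of \eqref{eq:CI}.
\end{proof}

We add three remarks.
\begin{enumerate}
\item To compute \eqref{eq:CI}, one needs only $\hm_N$, $N$, $J$, the stage $I$, and the side of exit. For example, take $J=2$, $\nu=2$, and $\alpha=0.05$. After an early upper exit, the interval is $(\hm_N-2.44/\sqrt N,\ \hm_N+1.72/\sqrt N)$. After an early lower exit it is the mirror image, and after the final analysis it is $\hm_N\pm2.10/\sqrt N$. The proof uses only the marginal laws of the $Z_i$.

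\item The table compares half-lengths, in units of $1/\sqrt N$, at $\alpha=0.05$. Pocock's constant \cite[Table 2.1]{JT00} is the $0.95$-quantile of $\max_i|Z_i|$ for equally spaced analyses. It is the least $c$ for which $\hm_N\pm c/\sqrt N$ is valid for all boundary designs with that schedule. The last row is smaller, although it holds for every schedule.
\begin{center}
\begin{tabular}{lccccc}
\hline
$J$&2&3&5&10&20\\
\hline
Bonferroni, $z_{\alpha/(2J)}$&2.24&2.39&2.58&2.81&3.02\\
Pocock's constant&2.18&2.29&2.41&2.56&2.67\\
Theorem \ref{thm:CI}, $z_{\alpha/(2\sqrt J)}$&2.10&2.19&2.28&2.41&2.54\\
\hline
\end{tabular}
\end{center}

\item A large maximal length does not make a correction unnecessary. Theorem 19 in the arXiv version of \cite{BIM18} asserts that naive intervals become exact as $n\to\infty$, for fixed $m_1,\ldots,m_L$ and continuous $\psi_i$. However, in Lemma 17 there, the contribution of $\{N=n\}$ should carry $f(\eta)$ rather than $f(\xi)$, and the assertion fails. Take $L=m_1=1$, $\mu=0$, and $\psi_1(x)=x^2/(1+x^2)$. As $n\to\infty$, $Z_1$ and $Z_2$ become independent, so the naive error probability tends to
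\[
\E\big[\psi_1(Z_1)1_{\{|Z_1|\ge c\}}\big]+\big(1-\E[\psi_1(Z_1)]\big)\,2\Pb(c).
\]
This exceeds $2\Pb(c)$, because $\psi_1(x)$ increases strictly with $|x|$.
\end{enumerate}

\section{The graph of a family of designs}\label{sec:graph}

Consider an arbitrary design, and put $\psi_J=1$. The vector of differences $\Delta_{ji}=\hm_{m_j}-\hm_{m_i}$, $j<i$, is independent of $\hm_{m_i}$, and its law does not depend on $\mu$. Each $\Delta_{ji}$ has law $N(0,1/m_j-1/m_i)$. Therefore
\begin{equation}\label{eq:g}
g_i(x)=\psi_i(m_ix)\,\E\Big[\prod_{j<i}\big(1-\psi_j(m_j(x+\Delta_{ji}))\big)\Big]
\end{equation}
is a version of $\PP_\mu[N=m_i\mid\hm_{m_i}=x]$ for every $\mu$. The expectation in \eqref{eq:g} is the normal transform of \cite{BIM18}, evaluated at $m_ix$.

Fix a schedule and put $d_i=2/\sqrt{m_i}$. Let $(D_c)_{c>0}$ be a family of designs with this schedule, and let $g_i^c$ be the associated maps \eqref{eq:g}. For $u\in\R$ and $1\le i\le J$, we say that $(u,i)$ is an \emph{edge}, joining $u$ to $u+d_i$, if
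\begin{equation}\label{eq:edge}
\lim_{c\to\infty}g_i^c\big(c(u+d_i/2)+s/c\big)=1\qquad\text{for every }s\in\R.
\end{equation}
In words, the trial stops at $m_i$ when the sample mean lies halfway between $cu$ and $c(u+d_i)$. An open interval of length $2c/\sqrt{m_i}$ cannot contain both of these values.

\begin{thm}\label{thm:graph}
Let $E$ be a finite set of edges, and let $f:\R\to[0,\infty)$ have finite, nonempty support. Then
\[
\liminf_{c\to\infty}\frac{e(D_c,c)}{2\Pb(c)}\ge\frac{\sum_{(u,i)\in E}f(u)f(u+d_i)}{\sum_uf(u)^2}.
\]
\end{thm}

\begin{proof}
Normalize $f$ so that $\sum_uf(u)^2=1$. Let $T$ be an estimator for $D_c$, and put $F_u=\{\sqrt N|T-cu|\ge c\}$. Fix $M>0$. For $(u,i)\in E$, write
\[
v=u+d_i,\qquad y=u+d_i/2,\qquad\tau=\sqrt{m_i}(\hm_{m_i}-cy),\qquad G_{u,i}=\{N=m_i,\ |\tau|\le M/c\}.
\]
For large $c$ the events $G_{u,i}$ are pairwise disjoint, and hence
\begin{equation}\label{eq:bayes}
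e(D_c,T,c)\ge\sum_uf(u)^2\PP_{cu}[F_u]\ge\sum_{(u,i)\in E}\Big(f(u)^2\PP_{cu}[F_u\cap G_{u,i}]+f(v)^2\PP_{cv}[F_v\cap G_{u,i}]\Big).
\end{equation}
Since $\sqrt{m_i}\,(cv-cu)=2c$, we have $G_{u,i}\subset F_u\cup F_v$. On $\{N=m_i\}$, the likelihood ratio of $cv$ to $cu$ equals $e^{2c\tau}$, because the stopping probabilities cancel. Under $\PP_{cu}$, the density of $\tau$ is $\phi(\cdot+c)$. So the term of $(u,i)$ in \eqref{eq:bayes} is at least
\begin{align*}
&\E_{cu}\big[1_{G_{u,i}}\min\{f(u)^2,f(v)^2e^{2c\tau}\}\big]\\
&\qquad=\frac{\phi(c)}c\int_{-M}^Mg_i^c\Big(cy+\frac s{c\sqrt{m_i}}\Big)e^{-s^2/(2c^2)}\min\{f(u)^2e^{-s},f(v)^2e^s\}\,ds,
\end{align*}
where we substituted $\tau=s/c$. This bound does not involve $T$. Let $c\to\infty$, using \eqref{eq:edge}, dominated convergence, and $\phi(c)/c\sim\Pb(c)$. Then let $M\to\infty$. The result follows, because
\[
\int_{-\infty}^\infty\min\{f(u)^2e^{-s},f(v)^2e^s\}\,ds=2f(u)f(v).\qedhere
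\]
\end{proof}

\section{Optimality of the inflation factors}\label{sec:opt}

Fix $\beta\in(0,1)$. In the \emph{two-sided Pocock family} ($\nu=2$), the design $D_c$ stops at the first $i\le L$ with $\sqrt{m_i}|\hm_{m_i}|\ge\beta c$. The \emph{one-sided Pocock family} ($\nu=1$) is defined in the same way, without the absolute value. The laws of the $\Delta_{ji}$ in \eqref{eq:g} do not depend on $c$. Consequently, $(u,i)$ is an edge as soon as $y=u+d_i/2$ satisfies
\begin{equation}\label{eq:pocedge}
\sqrt{m_i}\,|y|>\beta,\qquad\sqrt{m_j}\,|y|<\beta\ \text{ for all }j<i,\qquad\text{and }y>0\text{ if }\nu=1.
\end{equation}

\begin{thm}\label{thm:comb}
Let $\nu\in\{1,2\}$, let $\lambda$ be as in \eqref{eq:x}, and let $\delta>0$. There is a $\rho>1$ such that, for every schedule with $\sqrt{m_{i+1}/m_i}\ge\rho$ for all $i$, the corresponding Pocock family satisfies
\[
\liminf_{c\to\infty}\frac{e(D_c,c)}{2\Pb(c)}\ge\frac\lambda2-\delta.
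\]
\end{thm}

\begin{proof}
For a positive integer $R$, let $B=\{-R,\ldots,R\}$ if $\nu=2$, and $B=\{0,\ldots,R\}$ if $\nu=1$. Choose $\rho$ with $2R/(\rho-1)<\min\{\beta,1-\beta\}$. For $k\in B^J$, put $u(k)=\sum_jk_jd_j$. Then, for each $i$,
\begin{equation}\label{eq:tail}
\sqrt{m_i}\,\Big|\sum_{j>i}k_jd_j\Big|\le\frac{2R}{\rho-1}<\min\{\beta,1-\beta\}.
\end{equation}
As $\sqrt{m_i}\,d_i=2$, it follows that $k\mapsto u(k)$ is injective.

Let $E$ consist of the pairs $(u(k),i)$ with $k_1=\cdots=k_{i-1}=0$ and $k_i<R$. For such a pair, \eqref{eq:tail} shows that $\sqrt{m_i}\,y$ differs from the odd integer $2k_i+1$ by less than $1-\beta$. Hence $\beta<\sqrt{m_i}|y|<2R$, and $y>0$ if $\nu=1$. For $j<i$ we get $\sqrt{m_j}|y|<2R/\rho<\beta$. By \eqref{eq:pocedge}, all members of $E$ are edges.

Define $f(u(k))=\prod_jx_j^{|k_j|}$, with the $x_j$ of \eqref{eq:x}, and $f=0$ elsewhere. Put
\[
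p_i=\sum_{l\in B}x_i^{2|l|},\qquad q_i=\sum_{l\in B,\ l<R}x_i^{|l|+|l+1|}.
\]
Then $\sum_uf(u)^2=p_1\cdots p_J$, and the edges with index $i$ contribute $q_ip_{i+1}\cdots p_J$ to the numerator in Theorem \ref{thm:graph}. So the quotient there equals $Q_1$, where
\[
Q_J=q_J/p_J,\qquad Q_i=(q_i+Q_{i+1})/p_i\quad(i<J).
\]
Put $\lambda_i=x_i+1/x_i$. By \eqref{eq:id}, $\lambda_1=\lambda$ and $\lambda_{i+1}=\lambda_i-\nu x_i$. We claim that $Q_i\to\lambda_i/2$ as $R\to\infty$. For $i=J$ this is clear, as $x_J=1$. For $i<J$,
\[
p_i\to1+\frac{\nu x_i^2}{1-x_i^2},\qquad q_i\to\frac{\nu x_i}{1-x_i^2},\qquad
\lambda_i\Big(1+\frac{\nu x_i^2}{1-x_i^2}\Big)=\frac{2\nu x_i}{1-x_i^2}+\lambda_{i+1},
\]
so the claim follows by backward induction. It remains to take $R$ so large that $Q_1\ge\lambda/2-\delta$.
\end{proof}

The exact constant was reached with widely spaced analyses. The next result shows that the order $\sqrt J$ for boundary designs, and the exact factor $J$ for generic designs, occur on every schedule.

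\begin{thm}\label{thm:every}
Fix an arbitrary schedule with $J$ analyses.
\begin{itemize}
\item[(i)] If $\max_{i\ge2}\sqrt{m_{i-1}/m_i}<\beta<1$, the two-sided Pocock family satisfies
\[
\liminf_{c\to\infty}\frac{e(D_c,c)}{2\Pb(c)}\ge\sqrt{J/2}\qquad\text{and}\qquad\lim_{c\to\infty}\frac{e(D_c,\hm_N,c)}{2\Pb(c)}=J.
\]
\item[(ii)] For every $\delta>0$, there is a family of designs with this schedule, whose stopping regions are finite unions of intervals, such that
\[
\liminf_{c\to\infty}\frac{e(D_c,c)}{2\Pb(c)}\ge(1-\delta)J.
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) By \eqref{eq:pocedge}, the $2J$ pairs $(0,i)$ and $(-d_i,i)$ are edges. With $f(0)=\sqrt{2J}$ and $f(\pm d_i)=1$, Theorem \ref{thm:graph} gives the bound $2J\sqrt{2J}/(4J)=\sqrt{J/2}$. Furthermore, by \eqref{eq:edge} and dominated convergence,
\[
\PP_0[N=m_i,\ \pm Z_i\ge c]=\frac{\phi(c)}c\int_0^\infty g_i^c\Big(\pm\frac{c+s/c}{\sqrt{m_i}}\Big)e^{-s-s^2/(2c^2)}\,ds\sim\Pb(c).
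\]
Summing over $i$ and both signs, and using \eqref{eq:bonf}, gives the second assertion.

(ii) The additive group generated by $d_1,\ldots,d_J$ is finitely generated and torsion-free, so it is isomorphic to some $\mathbb Z^k$. A large enough box $V$ in this group satisfies $|V\cap(V-d_i)|\ge(1-\delta)|V|$ for all $i$. Let $D_c$ stop at the first $i\le L$ for which $\hm_{m_i}$ lies within distance $c^{-1/2}$ of the set $c(V+d_i/2)$.

Fix $u\in V$, $i\le J$, and $s\in\R$, and put $x=c(u+d_i/2)+s/c$. Then $\psi_i(m_ix)=1$ for large $c$. For $j<i$, the stopping region for $\hm_{m_j}$ has Lebesgue measure at most $2|V|c^{-1/2}$, and $\Delta_{ji}$ has a bounded density. Hence \eqref{eq:g} gives $g_i^c(x)\to1$, and $(u,i)$ is an edge. Now apply Theorem \ref{thm:graph} with $f=1_V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main1}]
The upper bounds are Theorem \ref{thm:CI} and \eqref{eq:bonf}. The lower bounds in \eqref{eq:three} are Theorem \ref{thm:comb} and Theorem \ref{thm:every}(ii).
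\end{proof}

These proofs show where the square root comes from. The sample mean pays for the largest degree of the graph, whereas a well-chosen estimator pays for its spectral radius. Generic rules can realize a full lattice, for which both numbers are $2J$. The extremal graph for boundary rules is a comb, with largest degree $2J$ but spectral radius $2\sqrt J$.

\section{Upper bounds for the mean squared error}\label{sec:mse}

Put $H=\log(n/m_1)$. We realize $K_m-\mu m$ as the value $B_m$ of a standard Brownian motion, and use the classical inequality
\begin{equation}\label{eq:refl}
\PP\Big[\sup_{t\le t_0}|B_t|\ge x\Big]\le2e^{-x^2/(2t_0)}.
\end{equation}
The following is a standard peeling estimate.

\begin{lem}\label{lem:max}
For $h\ge0$ and $x\ge1$,
\[
\PP_\mu\Big[\max_{i:\,m_i\le e^hm_1}|Z_i|\ge x\Big]\le4(1+hx^2)e^{-x^2/2}.
\]
\end{lem}

\begin{proof}
Cover $[m_1,e^hm_1]$ by at most $1+hx^2$ intervals of the form $[t,te^{1/x^2}]$. By \eqref{eq:refl}, each contributes at most $2\exp(-\frac12x^2e^{-1/x^2})\le2\sqrt e\,e^{-x^2/2}$.
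\end{proof}

\begin{thm}\label{thm:mseup}
Put $\Lambda=\min\{J,2+H\}$ and $s=\sqrt{2\log\Lambda}$. For every design and every $\alpha\in(0,1)$,
\[
r(D,\hm_N)\le(s+5)^2,\qquad c(D,\alpha)\le s+5/\sqrt\alpha.
\]
For every boundary design, the estimator
\begin{equation}\label{eq:T}
T=\hm_N-\frac{\varepsilon s}{2\sqrt N}\,1_{\{N<n\}}
\end{equation}
satisfies $r(D,T)\le(s/2+5)^2$, and $c(D,\alpha)\le s/2+5/\sqrt\alpha$.
\end{thm}

\begin{proof}
Let $M=(\max_i|Z_i|-s)^+$. We claim that $\PP_\mu[M\ge y]\le9e^{-y^2/2}$ for $y>0$. This is trivial for $y<1$, so let $y\ge1$. If $\Lambda=J$, the probability is at most $2J\Pb(s+y)\le e^{-y^2/2}$. If $\Lambda=2+H$, then Lemma \ref{lem:max} and $s\ge1$ bound it by
\[
4\Lambda(s+y)^2e^{-(s+y)^2/2}\le16(sy)^2e^{-sy}e^{-y^2/2}\le9e^{-y^2/2}.
\]
Thus $\E_\mu[M^2]\le18$. Since $\sqrt N|\hm_N-\mu|\le s+M$, the first two bounds follow from the inequalities of Minkowski and Markov.

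For a boundary design, let $V=\max\{-\varepsilon Z_I,0\}$ if $N<n$, and $V=|Z_J|$ if $N=n$. For $y>0$, Lemma \ref{lem:once}, with all $a_i=y$, $b_J=y$, and $b_i=\infty$ for $i\le L$, gives $\PP_\mu[V\ge y]\le2\Pb(y)$. Hence $\E_\mu[V^2]\le1$. On $\{N<n\}$ we have $\sqrt N|T-\mu|=|\varepsilon Z_I-s/2|$ and $-V\le\varepsilon Z_I\le s+M$. On $\{N=n\}$ we have $\sqrt N|T-\mu|=V$. So in all cases
\[
\sqrt N|T-\mu|\le s/2+\max\{M,V\},\qquad\E_\mu\big[\max\{M,V\}^2\big]\le19,
\]
and we conclude as before.
\end{proof}

\section{Lower bounds for the mean squared error}\label{sec:mselow}

We call a sequence of schedules \emph{dense} if $H\to\infty$ and, eventually,
\begin{equation}\label{eq:dense}
\log(m_i/m_{i-1})\le\eta:=(\log H)^{-3}\qquad\text{whenever }m_i>Hm_1.
\end{equation}
In this section, limits are taken along a dense sequence, and $H$ is assumed large. We give $\mu$ a prior and write $\PP$ for the joint law of $\mu$ and the trial. The stopping probabilities do not involve $\mu$, so the likelihood is proportional to $\phi(\sqrt N(\hm_N-\mu))$.

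We first treat boundary designs. Put $b=\sqrt{2\log H}$ and $W_i=\sqrt{m_i}\,\hm_{m_i}$. Let $D_P$ be Pocock's design, which stops at the first $i\le L$ with $|W_i|\ge b$. Fix $\kappa>0$, and put
\[
\gamma=2\kappa b\phi(b)=\kappa b\sqrt{2/\pi}\,/H.
\]
Let the prior have density proportional to $|\mu|^{\gamma-1}$ on $|\mu|\le m_1^{-1/2}$. Then $\PP[\sqrt{m_1}|\mu|\le t]=t^\gamma$ for $0\le t\le1$.

\begin{lem}\label{lem:over}
The event $G=\{Hm_1<N<n,\ b\le|W_I|\le b+b^{-3/2}\}$ satisfies $\PP[G]\to1$.
\end{lem}

\begin{proof}
Each of the following holds with probability tending to $1$:
\begin{itemize}
\item[(1)] $|\mu|\sqrt{Hm_1}\le1$ and $|\mu|\sqrt{m_L}\ge3b$;
\item[(2)] $|Z_i|<b-1$ whenever $m_i\le Hm_1$, and $|Z_i|\le2b$ for all $i$;
\item[(3)] $|B_{m_i}-B_{m_{i-1}}|\le4b\sqrt{3\eta m_i}$ whenever $m_i>Hm_1$.
\end{itemize}
The first part of (1) has probability $H^{-\gamma/2}\to1$. By \eqref{eq:dense}, $m_L\ge e^{H-1}m_1$, so the second part fails with probability at most $(3be^{(1-H)/2})^\gamma$. This tends to $0$, because $\gamma H\to\infty$ and $\gamma\log b\to0$. Statement (2) follows from Lemma \ref{lem:max}, with $h=\log H$ and $h=H$ respectively.

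For (3), put $t_k=m_1e^{k\eta}$ for integers $0\le k\le H/\eta$. By \eqref{eq:dense}, each pair $m_{i-1},m_i$ in question lies in one of the intervals $[t_k,t_ke^{2\eta}]$, which has length at most $3\eta t_k$. By \eqref{eq:refl}, the supremum of $|B_t-B_{t_k}|$ over that interval exceeds $2b\sqrt{3\eta t_k}$ with probability at most $2e^{-2b^2}=2H^{-4}$. A union bound over $k$ gives (3).

Assume (1)--(3). Since $W_i=Z_i+\mu\sqrt{m_i}$, we have $|W_i|<b$ whenever $m_i\le Hm_1$, and $|W_L|\ge b$. Thus $Hm_1<N<n$ and $|W_{I-1}|<b\le|W_I|$. In particular, $|\mu|\sqrt{m_{I-1}}\le3b$. As $\eta=8b^{-6}$,
\[
|W_I|\le|W_{I-1}|+\frac{|B_{m_I}-B_{m_{I-1}}|}{\sqrt{m_I}}+|\mu|\sqrt{m_{I-1}}\,(e^\eta-1)\le b+O(b^{-2}).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:pocock}
Along a dense sequence of schedules, and for fixed $\alpha\in(0,1/2)$,
\[
\min\{r(D_P),c(D_P,\alpha)^2\}\ge\big(\tfrac12-o(1)\big)\log H,\qquad r(D_P,\hm_N)\ge(2-o(1))\log H.
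\]
\end{thm}

\begin{proof}
The event $G$ is determined by the observed data. On $G$, put $w=|W_I|$ and $\theta=\operatorname{sign}(W_I)\sqrt N\mu$. The posterior density of $\theta$ is proportional to $|\theta|^{\gamma-1}\phi(\theta-w)$ on $|\theta|\le\sqrt{N/m_1}$, and $\sqrt{N/m_1}\ge\sqrt H\ge3b$. We integrate this function over three regions. All estimates are uniform on $G$.

On $|\theta|\le b^{-2}$ we have $\phi(\theta-w)\sim\phi(b)$, so the integral is asymptotic to $2b^{-2\gamma}\phi(b)/\gamma\sim1/(\kappa b)$. On $|\theta-w|\le\sqrt b$ we have $|\theta|^{\gamma-1}\sim1/b$, so the integral is asymptotic to $1/b$. Elsewhere $|\theta|^{\gamma-1}\le b^2$, so the integral is at most $2b^2\Pb(\sqrt b)=o(1/b)$.

Hence the posterior law of $\theta/b$ puts mass $1/(1+\kappa)+o(1)$ within $o(1)$ of $0$, and mass $\kappa/(1+\kappa)+o(1)$ within $o(1)$ of $1$.

Take $\kappa=1$, and let $T$ be any estimator. On $G$, the posterior mean of $N(T-\mu)^2$ is at least $(1/4-o(1))b^2$. For fixed $\delta>0$, the posterior probability that $\sqrt N|T-\mu|\ge(1/2-\delta)b$ is at least $1/2-o(1)$. A supremum over $\mu$ dominates the prior average, so Lemma \ref{lem:over} and $b^2=2\log H$ give the first assertion.

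For the sample mean, the loss is $(w-\theta)^2$. Its posterior mean on $G$ is at least $(1/(1+\kappa)-o(1))b^2$. Since $D_P$ does not depend on $\kappa$, we may let $\kappa\to0$.
\end{proof}

In this proof, the sample mean ends up next to one of two competing values of $\mu$, and the best estimator moves to the point halfway between them. A generic rule can instead wait until the sample mean is itself halfway between two competing values. They can then be twice as far apart.

\begin{thm}\label{thm:cantor}
Along a dense sequence of schedules, there are designs $D$, whose stopping regions are finite unions of intervals, such that, for fixed $\alpha\in(0,1/2)$,
\[
\min\{r(D),c(D,\alpha)^2\}\ge(2-o(1))\log H.
\]
\end{thm}

\begin{proof}
Put $R=\lfloor H/(4\log H)\rfloor$ and $a=\sqrt{2\log R}-3$, so that $a^2\sim2\log H$. For $1\le k\le R$, let $t_k$ be the smallest $m_i$ exceeding $H^{2k}m_1$. Since $H^{2R}\le e^{H/2}$, condition \eqref{eq:dense} gives $t_k\le e^\eta H^{2k}m_1<n$ and $t_{k+1}/t_k\ge H$.

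Let $\xi_1,\ldots,\xi_R$ be independent fair signs, and put
\[
\mu=\sum_{l=1}^R\frac{a\xi_l}{\sqrt{t_l}},\qquad\mu_k=\sum_{l<k}\frac{a\xi_l}{\sqrt{t_l}}.
\]
Let $C_k$ be the finite, nonrandom set of possible values of $\mu_k$. The design stops at the first $t_k$ for which $\hm_{t_k}$ lies within distance $a^{-2}/\sqrt{t_k}$ of $C_k$. It never stops at the other interim analyses.

Put $\zeta_k=\sqrt{t_k}(\hm_{t_k}-\mu)$ and
\[
Y_k=\sqrt{t_k}(\hm_{t_k}-\mu_k)=\zeta_k+a\xi_k+\delta_k.
\]
Here $\delta_k$ depends only on the $\xi_l$ with $l>k$, and $|\delta_k|\le a/(\sqrt H-1)\le a^{-2}$. The events $G_k=\{N=t_k,\ |Y_k|\le a^{-2}\}$ are disjoint. We claim that
\begin{equation}\label{eq:hit}
\sum_{k=1}^R\PP[G_k]\to1.
\end{equation}

The event $F=\{\max_k|\zeta_k|\le a^2\}$ has probability at least $1-2R\Pb(a^2)\to1$. Considering the first sign in which they differ, we see that distinct points of $C_k$ are at least $a\sqrt{H/t_k}$ apart. On $F$ we have $|Y_k|\le a^2+a+1<a\sqrt H-1$, so the stopping criterion at $t_k$ holds if and only if $|Y_k|\le a^{-2}$. It therefore suffices to show that $\PP[F,\ |Y_k|>a^{-2}\text{ for all }k]\to0$.

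Given the signs and $\zeta_1,\ldots,\zeta_{k-1}$, the variable $\zeta_k$ has law $N(\rho_k\zeta_{k-1},1-\rho_k^2)$, where $\rho_k^2=t_{k-1}/t_k\le1/H$ and $t_0=\zeta_0=0$. If $|\zeta_{k-1}|\le a^2$, the density of this law is at least $\phi(a+2)$ on $[-a-1,a+1]$. The condition $|Y_k|\le a^{-2}$ says that $\zeta_k$ lies in a certain subinterval of length $2a^{-2}$. Conditioning successively, we obtain
\[
\PP\big[F,\ |Y_k|>a^{-2}\text{ for all }k\big]\le\big(1-2a^{-2}\phi(a+2)\big)^R.
\]
This tends to $0$, because $R\phi(a+2)=e^{a+5/2}/\sqrt{2\pi}$. So \eqref{eq:hit} holds.

Finally, fix $k$, and condition on the observed data and on all $\xi_l$ with $l\ne k$. These determine whether $G_k$ occurs. On $G_k$, the conditional odds of $\xi_k=1$ against $\xi_k=-1$ are
\[
\frac{\phi(Y_k-\delta_k-a)}{\phi(Y_k-\delta_k+a)}=e^{2a(Y_k-\delta_k)}\in[e^{-4/a},e^{4/a}],
\]
and the two corresponding values of $\sqrt N\mu$ differ by $2a$. So, for any estimator $T$, the conditional mean of $N(T-\mu)^2$ is at least $(1-o(1))a^2$, and the conditional probability that $\sqrt N|T-\mu|\ge a$ is at least $1/2-o(1)$. Both estimates are uniform in $k$. Integrate over $G_k$, sum over $k$, and use \eqref{eq:hit}.
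\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main2}]
The upper bounds follow from Theorem \ref{thm:mseup}, since $\Lambda\le J$ for every schedule, and $\Lambda\le2+\log J$ for equally spaced ones.

For the lower bounds, we apply Theorems \ref{thm:pocock} and \ref{thm:cantor} to suitable dense sequences. If $m_i=im$, then $H=\log J$, and $\log(m_i/m_{i-1})\le1/(H-1)$ for $i>H$. So these schedules are dense, with $\log H=\log\log J$. If the schedule is free, put $\delta=\frac12(\log J)^{-3}$ and $m_i=\lceil Ae^{i\delta}\rceil$, with $A$ so large that $\delta/2\le\log(m_i/m_{i-1})\le2\delta$ for all $i$. For large $J$ we then have $(J-1)\delta/2\le H\le J$. So \eqref{eq:dense} holds, and $\log H\sim\log J$.
\end{proof}

\section{Concluding remarks}\label{sec:con}

The sample mean does not distinguish between classical and generic stopping rules: to leading order, its worst case under both of our criteria is already attained by Pocock's boundary. The best estimator does distinguish between them. After a boundary design, moving the sample mean back towards the continuation region reduces the Bonferroni factor $J$ to $\sqrt J$. For large $J$, the shift \eqref{eq:T} divides the worst-case normalized MSE by four. Neither gain can be improved. Under the least favourable generic rules, no estimator has any first-order gain over the worst case of the sample mean.

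Our upper bounds hold for finite $J$ and $c$. The lower bounds are asymptotic, in $c$ for Theorem \ref{thm:main1} and in $J$ for Theorem \ref{thm:main2}. They concern the least favourable design in each class, so a particular design may admit shorter intervals. We have not determined the optimal factors for the intermediate classes in which each continuation region is a union of a bounded number of intervals, as in designs with an inner wedge. Theorem \ref{thm:graph} applies to these classes as it stands, but an analogue of Lemma \ref{lem:once} is missing.

\begin{thebibliography}{TRM84}

\bibitem[ABO04]{ABO04} Accardi, L.; Ben Ghorbal, A.; Obata, N. (2004). Monotone independence, comb graphs and Bose--Einstein condensation. \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.} 7, 419--435.

\bibitem[BHS19]{BHS19} Benjamini, Y.; Hechtlinger, Y.; Stark, P. B. (2019). Confidence intervals for selected parameters. arXiv:1906.00505.

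\bibitem[BIM18]{BIM18} Berckmoes, B.; Ivanova, A.; Molenberghs, G. (2018). On the sample mean after a group sequential trial. \emph{Comput. Statist. Data Anal.} 125, 104--118. arXiv:1706.01291.

\bibitem[BIM20]{BIM20} Berckmoes, B.; Ivanova, A.; Molenberghs, G. (2020). On asymptotic normality in estimation after a group sequential trial. \emph{Sequential Anal.} 39, 443--466.

\bibitem[B00]{B00} Burioni, R.; Cassi, D.; Meccoli, I.; Rasetti, M.; Regina, S.; Sodano, P.; Vezzani, A. (2000). Bose--Einstein condensation in inhomogeneous Josephson arrays. \emph{Europhys. Lett.} 52, 251--256.

\bibitem[DH24]{DH24} Duchi, J. C.; Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794.

\bibitem[EF90]{EF90} Emerson, S. S.; Fleming, T. R. (1990). Parameter estimation following group sequential hypothesis testing. \emph{Biometrika} 77, 875--892.

\bibitem[FCW18]{FCW18} Fuentes, C.; Casella, G.; Wells, M. T. (2018). Confidence intervals for the means of the selected populations. \emph{Electron. J. Statist.} 12, 58--79.

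\bibitem[JT89]{JT89} Jennison, C.; Turnbull, B. W. (1989). Interim analyses: the repeated confidence interval approach. \emph{J. Roy. Statist. Soc. Ser. B} 51, 305--361.

\bibitem[JT00]{JT00} Jennison, C.; Turnbull, B. W. (2000). \emph{Group Sequential Methods with Applications to Clinical Trials.} Chapman \& Hall/CRC.

\bibitem[KG20]{KG20} Kirichenko, A.; Gr\"unwald, P. (2020). Minimax rates without the fixed sample size assumption. arXiv:2006.11170.

\bibitem[P77]{P77} Pocock, S. J. (1977). Group sequential methods in the design and analysis of clinical trials. \emph{Biometrika} 64, 191--199.

\bibitem[R24]{R24} Robertson, D. S.; Burnett, T.; Choodari-Oskooei, B.; Dimairo, M.; Grayling, M.; Pallmann, P.; Jaki, T. (2024). Confidence intervals for adaptive trial designs I: a methodological review. arXiv:2411.08495.

\bibitem[RT88]{RT88} Rosner, G. L.; Tsiatis, A. A. (1988). Exact confidence intervals following a group sequential trial: a comparison of methods. \emph{Biometrika} 75, 723--729.

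\bibitem[SRR19]{SRR19} Shin, J.; Ramdas, A.; Rinaldo, A. (2019). On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746.

\bibitem[S78]{S78} Siegmund, D. (1978). Estimation following sequential tests. \emph{Biometrika} 65, 341--349.

\bibitem[SW68]{SW68} Starr, N.; Woodroofe, M. B. (1968). Remarks on a stopping time. \emph{Proc. Nat. Acad. Sci. USA} 61, 1215--1218.

\bibitem[T73]{T73} Tong, Y. L. (1973). An asymptotically optimal sequential procedure for the estimation of the largest mean. \emph{Ann. Statist.} 1, 175--179.

\bibitem[TRM84]{TRM84} Tsiatis, A. A.; Rosner, G. L.; Mehta, C. R. (1984). Exact confidence intervals following a group sequential test. \emph{Biometrics} 40, 797--803.

\end{thebibliography}

\end{document}
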